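\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tc}{\widetilde{c}}
\newcommand{\ta}{\widetilde{a}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dep}{depth}

\title{Deep Operator Networks of Nearly Linear Size\\ for Elliptic Partial Differential Equations}
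\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal exponent in the polylogarithmic size bounds for deep operator networks (ONets) that emulate data-to-solution maps of elliptic equations with analytic, periodic data in dimension $d\ge2$. For every activation that is $C^2$ and not affine on some interval, such as $\tanh$, GELU or ReLU$^2$, we construct ONets with skip connections of accuracy $\eps$ and size $\cO(|\log\eps|^{d}(\log|\log\eps|)^2)$. Reading the input already takes $c|\log\eps|^d$ weights, and ReLU networks need $c|\log\eps|^{d+1}$. The result covers all uniformly invertible second-order elliptic systems, as well as nondegenerate solution branches of fully nonlinear systems with polynomial nonlinearity.

The networks emulate a new solver. It reaches the full spectral accuracy $\exp(-cn^{1/d})$ of an $n$-point grid in $\cO(n\log^2n)$ arithmetic operations, whereas the standard bound for preconditioned spectral methods is $\cO(n^{1+1/d}\log n)$. The main observation is that, for high-frequency sources, the periodic solution is exponentially close to solutions of initial value problems posed on complex hyperplanes, and these can be solved without iteration.
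\end{abstract}

\noindent\textbf{Key words.} Operator networks, exponential convergence, optimal complexity, spectral methods, elliptic systems

\noindent\textbf{AMS subject classifications.} 35J47, 65N35, 65N55, 65Y20, 68T07

\section{Introduction}
Operator networks are used as surrogates for the data-to-solution maps of partial differential equations (PDEs). For elliptic PDEs with analytic, periodic coefficients, Marcati and Schwab \cite{MS} proved that accuracy $\eps$ is attained by networks whose size is a power of
\[
L=|\log\eps|.
\]
They also pointed out that their rates are limited by those of the spectral method that their networks emulate. This leaves open how small an operator network can be, and whether it can cost less than a classical spectral solve.

In $d$ dimensions, about $L^d$ numbers are needed to describe the coefficient. We show that, up to a factor $\log^2L$, the same number of weights suffices to solve the equation.

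\subsection{Existing Results}
The branch and trunk architecture is due to Chen and Chen \cite{CC} and Lu et al.\ \cite{Lu}. Algebraic expression rates for holomorphic operators are proved in \cite{HSZ}, and lower bounds for classes of finitely differentiable operators in \cite{LS}. See \cite{SWZ} for a recent account.

The closest earlier work is \cite{MS}. There, a spectral Galerkin matrix is assembled and inverted by a ReLU network of size $\cO(L^{3d+2}\log^2L)$. Other constructions unroll a linearly convergent iteration. This is done for Fourier neural operators in \cite{KLM}, for polytopal domains in \cite{MS2}, for sparse linear systems in \cite{DMU}, and for the Dirichlet-to-Neumann map in \cite{KAFW}.

Unrolling has a natural limit. Each step acts on about $L^d$ unknowns and gains a bounded number of digits, so about $L$ steps are used. The resulting size is at least of order $L^{d+1}$, even with exact multiplication and skip connections. The same count governs classical solvers. Preconditioned spectral iterations \cite{Or} and spectral multigrid \cite{ZWH} cost $\cO(n\log n)$ per step on $n\simeq L^d$ points, hence $\cO(n^{1+1/d}\log n)$ to reach the discretization error. Full multigrid \cite{Ha} removes the iteration count for methods of fixed order. It does not do so at spectral accuracy, where the coarse solution supplies only a fraction of the required digits. In the adaptive method of \cite{CNSV}, successive Galerkin errors decrease superlinearly, but the Galerkin systems are solved exactly and the work is measured through their dimensions. We know of no earlier solver for variable coefficients in $d\ge2$ that provably reaches spectral accuracy in $n^{1+o(1)}$ operations.

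\subsection{Contributions}
We construct such a solver, with $\cO(n\log^2n)$ operations (Theorem~\ref{th:solver}). It yields ONets of size
\[
\cO(L^d\log^2L)
\]
for every activation that is $C^2$ and not affine on some interval (Theorem~\ref{th:main}). Both the coefficients and the source are inputs. No symmetry, coercivity or smallness is assumed. Theorem~\ref{th:nonlinear} gives the same bound for nonlinear systems, a direction proposed in \cite[Section 7]{MS}.

The exponent $d$ is optimal already for scalar diffusion with any fixed nonzero source. For that problem, a counting argument of a standard type shows that ReLU networks need $cL^{d+1}$ neurons (Proposition~\ref{prop:lower}). The choice of activation therefore changes the exponent of the convergence rate.

The construction has two parts. First, suppose that the source has frequencies of size $N$ in a narrow cone around a direction $\theta$. Then the solution is exponentially small in $N$ near the points $x+i\tau\theta$ of the complexified torus. We replace its Cauchy data there by zero and integrate back to the real torus. Since the tangential frequencies are much smaller than $N$, the error is still exponentially small on arrival. An initial value problem is triangular in the Taylor basis and can be solved by fast convolutions. One nearly linear sweep thus produces $cN$ correct digits.

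Second, the remaining low frequencies are treated by two recursive calls at half the resolution. The second call corrects the residual of the first and squares its error. Together the two calls involve only a fraction $2^{1-d}$ of the unknowns.

Several ingredients are classical. Cauchy problems in the complex domain were used to study elliptic equations by Garabedian \cite{Ga} and by Bony and Schapira \cite{BS}. Our decay estimate is of Combes--Thomas type \cite{CT}; see \cite{CNV} for Fourier--Galerkin matrices. Online convolution goes back to \cite{FS,HLS} and was developed for power series solutions of differential equations in \cite{vdH}. The recursion has the shape of a multigrid W-cycle. What is new is the use of a complex initial value problem as an exponentially accurate high-frequency solver, and the complexity bound that follows.

As in \cite{MS}, our results concern expressivity: weights are arbitrary real numbers, and we make no claim about rounding errors or training. Unlike \cite{MS}, we allow skip connections; see Remark~\ref{rem:skip}.

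\subsection{Structure of this paper}
Sections~\ref{sec:problem} and~\ref{sec:nets} introduce the equations and the networks. Section~\ref{sec:reg} compares the periodic problem with the complex initial value problem. The solver, the ONets and the lower bounds are in Section~\ref{sec:nn}. Section~\ref{sec:gen} treats nonlinear systems, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
Let $d\ge2$, $\Omega=(\R/2\pi\Z)^d$ and $Q=[0,2\pi]^d$. Integrals are taken with respect to normalized measure. We write $|\cdot|$ for the Euclidean norm of vectors and the induced norm of matrices. For $v=\sum_k\hat v_ke^{ik\cdot x}$ and $\sigma\ge0$, set
\[
\|v\|_\sigma=\sum_{k\in\Z^d}e^{\sigma|k|}|\hat v_k|,\qquad
\|v\|_{\sigma,2}=\sum_{k\in\Z^d}(1+|k|^2)e^{\sigma|k|}|\hat v_k|,
\]
and $\|v\|_{H^2}^2=\sum_k(1+|k|^2)^2|\hat v_k|^2$. The norm $\|\cdot\|_\sigma$ is submultiplicative, and $\|\cdot\|_{0,2}$ controls the $C^2$ norm. After rescaling the period, each class $\mathrm{Hol}(\Omega;A)$ of \cite{MS} is bounded in $\|\cdot\|_\rho$ for some $\rho>0$.

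Let $V_R$ be the space of trigonometric polynomials with frequencies $|k|\le R$, and let $\Pi_R$ be the Fourier projection onto it. The letter $N$ always denotes a power of two. Let $\cG_N\subset\Omega$ be the uniform grid through $0$ with $4N$ points per direction. We obtain $I_Nv\in V_N$ by taking the discrete Fourier transform (DFT) of $v$ on $\cG_N$ and keeping the modes $|k|\le N$. The operator $I_N$ reproduces $V_N$. By the aliasing formula, for $0\le\sigma\le\rho$,
\begin{equation}\label{eq:interp}
\|v-I_Nv\|_\sigma\le2e^{-(\rho-\sigma)N}\|v\|_\rho,\qquad
\|I_Nv\|_{\sigma,2}\le CN^{d+2}e^{\sigma N}\max_{\cG_N}|v|.
\end{equation}
Constants $C,c>0$ may change from line to line. They depend on the class of data, but not on the individual datum, on $N$ or on $\eps$.

\section{Problem formulation}\label{sec:problem}
For $u:\Omega\to\C^m$, consider the system
\begin{equation}\label{eq:P}
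P_au:=\sum_{|\alpha|\le2}A_\alpha\partial^\alpha u+B\hat u_0=f\quad\text{in }\Omega,
\end{equation}
where $a=((A_\alpha)_\alpha,B)$ is a tuple of real $m\times m$ matrix functions. The term containing the mean $\hat u_0$ serves to fix additive constants. For a unit vector $\theta\in\R^d$, write $A_\theta=\sum_{|\alpha|=2}A_\alpha\theta^\alpha$. Given $\rho,K>0$, let $\cA(\rho,K)$ be the set of all $a$ such that
\begin{enumerate}
\item[(A1)] $\|A_\alpha\|_\rho\le K$ for all $\alpha$, and $\|B\|_\rho\le K$;
\item[(A2)] $|A_\theta(x)^{-1}|\le K$ for all $x\in\Omega$ and all unit vectors $\theta$;
\item[(A3)] $P_a:H^2(\Omega)^m\to L^2(\Omega)^m$ is bijective and $\|P_a^{-1}\|\le K$.
\end{enumerate}
By the Arzel\`a--Ascoli theorem and Neumann series, $\cA(\rho,K)$ is compact in $L^\infty$, and $P_a^{-1}$ depends continuously on $a$. Moreover, for $0<\sigma\le\rho$ there is $\delta_0>0$ such that, for real $\ta$,
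\begin{equation}\label{eq:open}
a\in\cA(\rho,K),\quad\|\ta-a\|_\sigma\le\delta_0\quad\Longrightarrow\quad\ta\in\cA(\sigma,2K).
\end{equation}
We approximate the operator $S(a,f)=P_a^{-1}f$ on
\[
\cD=\cA(\rho,K)\times\{f:\Omega\to\R^m\ :\ \|f\|_\rho\le K\}.
\]

The model problem of \cite{MS} is
\begin{equation}\label{eq:diff}
-\nabla\cdot(a\nabla u^a)=f,\qquad\int_\Omega u^a=0,
\end{equation}
with a uniformly positive analytic scalar $a$ and with $\int_\Omega f=0$. It is equivalent to $-\nabla\cdot(a\nabla u)+\hat u_0=f$. This equation satisfies (A1)--(A3), by the Lax--Milgram lemma and $H^2$ regularity. The diffusion-reaction and elasticity problems of \cite[Section 6]{MS} are included in the same way. So are problems with advection, and Helmholtz problems away from resonance.

\section{Neural operator networks}\label{sec:nets}
\subsection{Feed forward neural networks}
We use networks on general acyclic graphs, as in \cite{Ya}.

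\begin{definition}\label{def:nn}
A \emph{neural network} (NN) $\Phi$ with activation $\varphi:\R\to\R$ has inputs $z_1,\dots,z_n$, finitely many neurons
\[
z_i=\varphi\Big(b_i+\sum_{j<i}w_{ij}z_j\Big),\qquad i>n,
\]
and outputs that are affine functions of the $z_j$. Its \emph{size} is the number of nonzero weights and biases, including those of the outputs. Its \emph{depth} is the length of the longest path in its graph. We also write $\Phi$ for the function it realizes.
\end{definition}

We call $\varphi$ \emph{admissible} if it is $C^2$ and not affine on some open interval.

\subsection{Operator networks}
An ONet consists of an encoder $\mathcal E$, which samples the data on a grid, a branch NN $\Phi^{\rm br}$ with values in $(\R^m)^{n_{\rm b}}$, and a trunk NN $\Phi^{\rm tr}:Q\to\R^{n_{\rm b}}$. Its output is
\[
u_{\rm NN}(x)=\sum_{j=1}^{n_{\rm b}}\Phi^{\rm br}_j\big(\mathcal E(a,f)\big)\,\Phi^{\rm tr}_j(x).
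\]

\subsection{Operations on neural networks}
A \emph{circuit} is a finite sequence of gates. Each gate computes $xy$ or $\alpha x+\beta y+\gamma$, where $x,y$ are inputs or earlier gates and $\alpha,\beta,\gamma$ are real constants. Some gates are designated as outputs. The size of a circuit is its number of gates, and its depth is the length of its longest path. A complex operation takes $\cO(1)$ gates. Trigonometric polynomials are represented by their Fourier coefficients.

The following emulation is well known; see, e.g., \cite{LTR}.

\begin{lemma}\label{lem:emul}
Let $\varphi$ be admissible. Given a circuit of size $T$ and depth $D$, a compact box $Z$ of inputs, and $\delta>0$, there is a NN of size $\cO(T)$ and depth at most $D+1$ that approximates the circuit to accuracy $\delta$ in $C^1(Z)$. The implied constant is absolute.
\end{lemma}

\begin{proof}
Choose $t_*$ such that $\varphi$ is $C^2$ near $t_*$ and $\varphi'(t_*)\varphi''(t_*)\ne0$. As $h\to0$,
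\[
\frac{\varphi(t_*+hx)-\varphi(t_*)}{h\varphi'(t_*)}\to x,\qquad
\frac{\varphi(t_*+hx)+\varphi(t_*-hx)-2\varphi(t_*)}{h^2\varphi''(t_*)}\to x^2
\]
in $C^1$ on compact sets. Since $4xy=(x+y)^2-(x-y)^2$, each gate is approximated by an affine combination of at most four neurons. Each of these has $\cO(1)$ incoming weights. Finite compositions preserve $C^1$ convergence on compact sets, so it suffices to take $h$ small.
\end{proof}

For $\varphi=\mathrm{ReLU}^2$ the emulation can be made exact, because $x^2=\varphi(x)+\varphi(-x)$.

\begin{lemma}\label{lem:fast}
The following circuits exist.
\begin{enumerate}
\item[(i)] A $\nu$-dimensional DFT whose side length is a power of two and is $\cO(N)$ has size $\cO(N^\nu\log N)$ and depth $\cO(\log N)$. The same holds for the product of two trigonometric polynomials of degree $\cO(N)$ in $\nu$ variables.
\item[(ii)] Multiplication by a fixed Vandermonde matrix with $\cO(N)$ rows and columns, or by its transpose, has size $\cO(N\log^2N)$.
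\item[(iii)] Given $g_0,\dots,g_{N-1}$, the sums $y_n=\sum_{i\le n}g_{n-i}z_i$, $0\le n<N$, can be computed with $\cO(N\log^2N)$ gates, ordered so that $y_n$ is finished before $z_{n+1}$ is first used.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the fast Fourier transform. Part (ii) is fast multipoint evaluation \cite[Chapter 10]{GG} together with the transposition principle \cite[Chapter 13]{BCS}. As the nodes are fixed, all divisions involve precomputed constants only.

For (iii), treat the first half of the indices recursively. Add their contribution to the second half by one fast convolution, and then treat the second half recursively. The size satisfies $T(N)\le2T(N/2)+CN\log N$.
\end{proof}

\section{Regularity and polynomial approximation}\label{sec:reg}
Throughout this section, $a\in\cA(\rho,K)$ and $P=P_a$.

\subsection{Regularity}
\begin{lemma}\label{lem:decay}
There is $\mu\in(0,\rho/10]$, depending only on $d,m,\rho,K$, with the following properties. For all unit vectors $\theta$, $\|A_\theta^{-1}\|_{4\mu}\le C$. If $l\in\Z^d$, $\xi\in\C^m$, $|\xi|=1$ and $u=P^{-1}(\xi e^{il\cdot x})$, then
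\begin{equation}\label{eq:decay}
(1+|k|^2)|\hat u_k|\le2Ke^{-4\mu|k-l|}\qquad\text{for all }k\in\Z^d.
\end{equation}
\end{lemma}

\begin{proof}
For $z\in\C^d$ with $|\Im z|\le\rho/2$, let $P^z$ be the operator with coefficients $a(\cdot+z)$. It depends holomorphically on $z$ as an operator from $H^2$ to $L^2$, and $\|P^z-P^{\Re z}\|\le C|\Im z|$. For real $z$ it is conjugate to $P$ by a translation. Hence, if $\mu$ is small, $\|(P^z)^{-1}\|\le2K$ for $|\Im z|\le5\mu$. Likewise $|A_\theta(z)^{-1}|\le2K$ in this strip, which gives the first assertion.

The function $w^z=(P^z)^{-1}(\xi e^{il\cdot x})$ is holomorphic in $z$, and $\|w^z\|_{H^2}\le2K$. For real $z$ it equals $e^{-il\cdot z}u(\cdot+z)$. By the identity theorem, its $k$th Fourier coefficient is $e^{i(k-l)\cdot z}\hat u_k$ throughout the strip. Take $z=-4i\mu(k-l)/|k-l|$, or $z=0$ if $k=l$.
\end{proof}

Summing \eqref{eq:decay} over $k$ and over the modes of $f$ gives
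\begin{align}
\|P^{-1}f\|_{\sigma,2}&\le C\|f\|_\sigma&&(0\le\sigma\le2\mu),\label{eq:inv}\\
\|(I-\Pi_{R+R'})P^{-1}f\|_{0,2}&\le Ce^{-2\mu R'}\|f\|_0&&(f\in V_R).\label{eq:tailinv}
\end{align}
From (A1) we have $\|Pw\|_0\le C\|w\|_{0,2}$ and
\begin{equation}\label{eq:tailP}
\|(I-\Pi_{R+R'})Pw\|_0\le Ce^{-\rho R'}\|w\|_{0,2}\qquad(w\in V_R).
\end{equation}

\subsection{Initial value problems on complex hyperplanes}\label{sec:ivp}
Let $\kappa\in\Z^d$ be primitive, i.e., have coprime entries, and let $\theta=\kappa/|\kappa|$. Write $x=x'+t\theta$ and $k=k'+k_\theta\theta$ with $x',k'\in\theta^\perp$, and choose orthonormal coordinates on $\theta^\perp$. Multiplying \eqref{eq:P} by $c_*=A_\theta^{-1}$ gives
\begin{equation}\label{eq:normal}
\partial_t^2u=\sum_{j,\beta}c_{j\beta}\,\partial_t^j\partial_{x'}^\beta u+c_*(f-B\hat u_0).
\end{equation}
The sum runs over $j\in\{0,1\}$ and $j+|\beta|\le2$. Each $c_{j\beta}$ is $A_\theta^{-1}$ times a linear combination of the $A_\alpha$. By Lemma~\ref{lem:decay}, $\|c_*\|_{4\mu}$ and $\|c_{j\beta}\|_{4\mu}$ are bounded uniformly over $a$ and over all orthonormal frames. Taking the supremum over both, we fix
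\begin{equation}\label{eq:const}
C_1=1+\sup\sum_{j,\beta}\big(\|c_{j\beta}\|_\mu+1\big),\qquad
\eta=\frac1{32C_1},\qquad\tau=\min\Big\{\frac18,\eta\mu\Big\}.
\end{equation}
These constants do not depend on $\kappa$. Define the sector
\[
\Sigma_{\kappa,N}=\{l\in\Z^d:\ N/2<|l|\le N,\ l_\theta>0,\ |l'|\le\eta|l|\}.
\]

The tangential frequencies form a lattice $\Lambda=\{k':k\in\Z^d\}$ of rank $d-1$. For a Fourier series on $\theta^\perp$ with frequencies in $\Lambda$, let $[\,\cdot\,]$ denote the sum of the norms of its coefficients. This norm is submultiplicative and dominates the supremum norm. For $g$ analytic on $\Omega$ and complex $t$ with $|\Im t|$ small enough, write $g(t)$ for the function $x'\mapsto g(x'+t\theta)$. Then
\begin{equation}\label{eq:slice}
[g(t)]\le\sum_k|\hat g_k|e^{-k_\theta\Im t}.
\end{equation}

Let $N\ge16C_1$ and $M=2\eta N$, so that $M\ge1$ and $C_1M=N/16$. Let $\Pi'$ be the projection onto the tangential frequencies $|k'|\le M$, and let $W$ be its finite-dimensional range. Suppose that $\tc_*,\tc_{j\beta}\in V_N$ satisfy
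\begin{equation}\label{eq:ctilde}
\|c_*-\tc_*\|_\mu\le e^{-\mu N},\qquad\|c_{j\beta}-\tc_{j\beta}\|_\mu\le e^{-\mu N}.
\end{equation}
For $f\in V_N$, $s\in\R$ and $t_0=s+i\tau$, consider the linear ordinary differential equation in $W$
\begin{equation}\label{eq:ivp}
\partial_t^2v=\Pi'\Big(\sum_{j,\beta}\tc_{j\beta}(t)\,\partial_t^j\partial_{x'}^\beta v+\tc_*(t)f(t)\Big),\qquad v(t_0)=\partial_tv(t_0)=0.
\end{equation}
Its coefficients are entire in $t$, hence so is $v$. Let $v^N$ be the Taylor polynomial of $v$ at $t_0$ of degree $N-1$.

\begin{proposition}\label{prop:ivp}
Let the frequencies of $f$ lie in $\Sigma_{\kappa,N}$, and let $u=P^{-1}f$. Then, for all real $t$ with $|t-s|\le\tau$,
\[
[u(t)-v^N(t)]\le Ce^{-\tau N/8}\|f\|_0.
\]
\end{proposition}

\begin{proof}
By linearity we may take $f=\xi e^{il\cdot x}$ with $|\xi|=1$ and $l\in\Sigma_{\kappa,N}$. Then $N/4\le l_\theta\le N$ and $|l'|\le\eta N$.

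\emph{Stability.} Let $w$ be a holomorphic $W$-valued solution of
\[
\partial_t^2w=\Pi'\sum_{j,\beta}\tc_{j\beta}\,\partial_t^j\partial_{x'}^\beta w+g,
\]
and put $E=M[w]+[\partial_tw]$. Each $[\partial_t^j\partial_{x'}^\beta w]$ in the sum is at most $ME$. Thus, along a segment in the strip $|\Im t|\le\mu$, the derivative of $E$ with respect to arc length is at most $C_1ME+[g]$ almost everywhere. Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
E(t)\le e^{N|t-t_0|/16}\big(E(t_0)+|t-t_0|\sup[g]\big),
\end{equation}
where the supremum is over the segment from $t_0$ to $t$.

\emph{Comparison with $u$.} We apply this to $w=\Pi'u-v$. By \eqref{eq:slice} and \eqref{eq:decay},
\[
E(t_0)\le\sum_k(M+|k|)|\hat u_k|e^{-k_\theta\tau}
\le CMe^{-l_\theta\tau}\sum_ke^{-(4\mu-\tau)|k-l|}\le CMe^{-\tau N/4}.
\]
By \eqref{eq:normal} and \eqref{eq:ivp}, the forcing is
\[
g=\Pi'\Big(\sum_{j,\beta}\tc_{j\beta}\partial_t^j\partial_{x'}^\beta(I-\Pi')u
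+\sum_{j,\beta}(c_{j\beta}-\tc_{j\beta})\partial_t^j\partial_{x'}^\beta u
+(c_*-\tc_*)f-c_*B\hat u_0\Big).
\]
Let $0\le\Im t\le\tau$. Since $l_\theta>0$, we have $[f(t)]\le1$ and $e^{-k_\theta\Im t}\le e^{\mu|k-l|}$. Also, $|k'|>M$ implies $|k-l|>\eta N$. Therefore
\begin{equation}\label{eq:tang}
[\partial_t^j\partial_{x'}^\beta(I-\Pi')u(t)]\le2K\sum_{|k-l|>\eta N}e^{-3\mu|k-l|}\le Ce^{-2\mu\eta N}\le Ce^{-2\tau N}.
\end{equation}
The same sum over all $k$ gives $[\partial_t^j\partial_{x'}^\beta u(t)]\le C$. By \eqref{eq:ctilde}, the second and third terms of $g$ are thus $\cO(e^{-\mu N})$. Finally, $|\hat u_0|\le2Ke^{-2\mu N}$ by \eqref{eq:decay}. Hence $[g(t)]\le Ce^{-2\tau N}$.

A real $t$ with $|t-s|\le\tau$ satisfies $|t-t_0|\le2\tau$, so the growth factor in \eqref{eq:gron} is at most $e^{\tau N/8}$. Using $[w]\le E/M$ and \eqref{eq:tang}, we obtain
\[
[u(t)-v(t)]\le Ce^{-\tau N/8}.
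\]

\emph{Taylor remainder.} On the disc $|t-t_0|\le4\tau$ we have $-3\tau\le\Im t\le5\tau\le\mu$, so $[\tc_*(t)f(t)]\le Ce^{3\tau N}$. Applying \eqref{eq:gron} to $v$ gives $[v(t)]\le Ce^{4\tau N}\le Ce^{N/2}$ on this disc. By Cauchy's estimates, for $|t-t_0|\le2\tau$,
\[
[v(t)-v^N(t)]\le C2^{-N}e^{N/2}\le Ce^{-N/6}.\qedhere
\]
\end{proof}

\section{NN approximation}\label{sec:nn}
\subsection{Branch network}
The circuits of this subsection take as inputs $\cO(N^d)$ Fourier coefficients of $a\in\cA(\rho,K)$ and the Fourier coefficients of a source $f\in V_N$. For fixed $a$, the approximate solutions they produce are complex linear in $f$.

\subsubsection{Input layers}
\begin{lemma}\label{lem:input}
For fixed $\kappa$ and all large $N$, a circuit of size $\cO(N^d\log N)$ and depth $\cO(\log N)$ computes $\tc_*,\tc_{j\beta}\in V_N$ satisfying \eqref{eq:ctilde}.
\end{lemma}

\begin{proof}
Evaluate $\Pi_Na$ on $\cG_N$. At each grid point this gives $a$ up to an error $Ce^{-\rho N}$. In particular it gives an approximation $A$ of $A_\theta$ with $|A^{-1}|\le2K$ and $|A|\le K'$, for a constant $K'$. The Newton--Schulz iteration $Z_0=A^\top/K'^2$, $Z_{i+1}=Z_i(2I-AZ_i)$ satisfies
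\[
I-AZ_i=(I-AA^\top/K'^2)^{2^i}.
\]
It therefore approximates $A^{-1}$ to accuracy $e^{-\rho N}$ after $\cO(\log N)$ steps. We obtain the grid values of $c_*$ and $c_{j\beta}$ up to $Ce^{-\rho N}$, and we apply $I_N$ to them. By \eqref{eq:interp}, the error in $\|\cdot\|_\mu$ is at most $Ce^{-3\mu N}+CN^{d+2}e^{(\mu-\rho)N}$. This is less than $e^{-\mu N}$ for large $N$.
\end{proof}

\subsubsection{High frequencies}
\begin{proposition}\label{prop:high}
For all large $N$ there is a circuit of size $\cO(N^d\log^2N)$ and depth $\cO(N\log^2N)$ with the following property. For $a\in\cA(\rho,K)$ and $f\in V_N$ with $\Pi_{N/2}f=0$, it computes $H_Nf\in V_{2N}$ such that
\[
\|H_Nf-P_a^{-1}f\|_{0,2}\le Ce^{-\tau N/16}\|f\|_0.
\]
\end{proposition}

\begin{proof}
Rational directions are dense in the sphere. Hence a fixed finite set of primitive vectors $\kappa$ has sectors $\Sigma_{\kappa,N}$ that cover $\{l\in\Z^d:N/2<|l|\le N\}$ for every $N$. Assign each frequency to one sector and split $f$ accordingly. It suffices to treat one sector. We perform Steps 1 and 2 for each of the finitely many $s\in\tau\Z\cap[0,2\pi]$. A subscript $n$ denotes the $n$th Taylor coefficient at $t_0=s+i\tau$.

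\emph{Step 1: Taylor coefficients of the data.} Let $g\in V_N$ be one of $f,\tc_*,\tc_{j\beta}$. The coefficient of $g_n$ at the tangential frequency $\lambda\in\Lambda$ is
\[
\frac1{n!}\sum_{|k|\le N,\ k'=\lambda}(ik_\theta)^n\,e^{ik_\theta t_0}\hat g_k.
\]
There are $\cO(N^{d-1})$ relevant $\lambda$, and each sum has $\cO(N)$ terms. For each $\lambda$, all orders $n<N$ are obtained by one transposed Vandermonde product and two diagonal scalings.

In a fixed basis of $\Lambda$, the frequencies $|\lambda|\le2N$ have integer coordinates of size $\cO(N)$. Functions with these frequencies are therefore represented without aliasing on a DFT grid in $\theta^\perp$ with $\cO(N^{d-1})$ points. We evaluate all $g_n$ on this grid. Then we compute the values of $(\tc_*f)_n$ by $\cO(1)$ convolutions per grid point.

\emph{Step 2: Taylor coefficients of $v$.} Equation \eqref{eq:ivp} is equivalent to $v_0=v_1=0$ and
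\begin{equation}\label{eq:rec}
(n+1)(n+2)v_{n+2}=\Pi'\Big(\sum_{j,\beta}\sum_{i\le n}(\tc_{j\beta})_{n-i}\,z^{j\beta}_i+(\tc_*f)_n\Big),
\end{equation}
where $z_i^{0\beta}=\partial_{x'}^\beta v_i$ and $z_i^{1\beta}=(i+1)\partial_{x'}^\beta v_{i+1}$. At each point of the tangential grid, the inner sums consist of $\cO(1)$ scalar convolutions. We compute them by Lemma~\ref{lem:fast}(iii), in parallel over the grid.

Once their $n$th terms are finished, we apply a tangential DFT and the projection $\Pi'$. This gives $v_{n+2}$ exactly, since all products have frequencies at most $2N$. Diagonal scalings and $\cO(1)$ inverse DFTs then give the grid values of all $z_{n+1}^{j\beta}$, which are the next inputs of the convolutions. The convolutions take $\cO(N^{d-1}\cdot N\log^2N)$ gates, and the DFTs take $\cO(N\cdot N^{d-1}\log N)$.

\emph{Step 3: Values on the torus.} Let $G=8N$. Choose $q_0\in\Z^d$ with $\kappa\cdot q_0=1$, and a basis $q_1,\dots,q_{d-1}$ of $\Z^d\cap\theta^\perp$. Together these form a basis of $\Z^d$. Each point of $\cG_{2N}$ thus has exactly one representative
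\[
x=\frac{2\pi}G\sum_{i=0}^{d-1}n_iq_i,\qquad0\le n_i<G.
\]
Its coordinate $t=2\pi n_0/(G|\kappa|)\in[0,2\pi)$ depends only on $n_0$. Assign to each $n_0$ one of the points $s$ with $|t-s|\le\tau$. For each $s$ and $\lambda$, one Vandermonde product evaluates the $\lambda$-coefficient of $v^N$ at all assigned values of $t$.

The numbers $\lambda\cdot q_i$, $i\ge1$, are integers. For fixed $n_0$, the summation over $\lambda$ is therefore a multiplication by the phases $e^{2\pi in_0\lambda\cdot q_0/G}$, followed by a $(d-1)$-dimensional DFT of side length $G$, with frequencies reduced modulo $G$. By Proposition~\ref{prop:ivp}, we obtain the values of $u=P_a^{-1}f$ on $\cG_{2N}$ up to $Ce^{-\tau N/8}\|f\|_0$.

\emph{Error and size bounds.} Define $H_Nf$ by applying $I_{2N}$ to the computed values. Since $I_{2N}u-u=(I_{2N}-I)(u-\Pi_{2N}u)$, estimates \eqref{eq:interp} and \eqref{eq:tailinv} give
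\[
\|H_Nf-u\|_{0,2}\le CN^{d+2}\big(e^{-\tau N/8}+e^{-2\mu N}\big)\|f\|_0\le Ce^{-\tau N/16}\|f\|_0.
\]
By Lemmas~\ref{lem:fast} and~\ref{lem:input}, every step has size $\cO(N^d\log^2N)$. The Vandermonde products and convolutions are circuits of size $\cO(N\log^2N)$ running in parallel. They are interleaved with $\cO(N)$ DFT stages of depth $\cO(\log N)$. This gives the depth bound.
\end{proof}

\subsubsection{Computation of the coefficients}
We use the following elementary fact twice. Let $C_2\ge1$, $b>0$ and $4C_2^2e^{-bN_0}\le1$. Then, for $N>N_0$ and nonnegative numbers $e_{N/2},e_N$,
\begin{equation}\label{eq:square}
e_{N/2}\le\frac{e^{-bN/2}}{2C_2}\quad\text{and}\quad e_N\le C_2\big(e_{N/2}^2+e^{-2bN}\big)
\qquad\Longrightarrow\qquad e_N\le\frac{e^{-bN}}{2C_2}.
\end{equation}

\begin{theorem}\label{th:solver}
There are $b>0$ and $N_0$, depending only on $d,m,\rho,K$, such that the following holds. For every $N\ge N_0$ there is a circuit of size $\cO(N^d\log^2N)$ and depth $\cO(N\log^3N)$ that computes, for $a\in\cA(\rho,K)$ and $f\in V_N$, a function $S_Nf\in V_{3N/2}$ with
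\[
\|S_Nf-P_a^{-1}f\|_{0,2}\le e^{-bN}\|f\|_0.
\]
\end{theorem}

\begin{proof}
Write $P=P_a$. Let $e_N$ be the supremum of the error over $a$ and over $\|f\|_0\le1$. Given $S_{N/2}$, define
\begin{equation}\label{eq:cycle}
\begin{aligned}
w&=S_{N/2}\Pi_{N/2}f,\qquad r=f-\Pi_NPw,\\
S_Nf&=\Pi_{3N/2}\big(w+S_{N/2}\Pi_{N/2}r+H_N(I-\Pi_{N/2})r\big).
\end{aligned}
\end{equation}

\emph{Error estimate.} Let $\|f\|_0\le1$ and $e_{N/2}\le1$. By \eqref{eq:inv}, $\|w\|_{0,2}\le C$ and $\|r\|_0\le C$. The low-frequency part of the residual is small:
\[
\Pi_{N/2}r=\Pi_{N/2}P\big(P^{-1}\Pi_{N/2}f-w\big),\qquad\text{so}\qquad\|\Pi_{N/2}r\|_0\le Ce_{N/2}.
\]
The exact solution is
\[
P^{-1}f=w+P^{-1}\Pi_{N/2}r+P^{-1}(I-\Pi_{N/2})r-P^{-1}(I-\Pi_N)Pw.
\]
We compare this with \eqref{eq:cycle} in the norm $\|\cdot\|_{0,2}$. The second term is approximated with error at most $Ce_{N/2}^2$. The third is approximated with error at most $Ce^{-\tau N/16}$. The fourth is $\cO(e^{-\rho N/4})$ by \eqref{eq:tailP} and \eqref{eq:inv}, since $w\in V_{3N/4}$. The final projection does not increase these errors, and it changes $P^{-1}f$ by at most $Ce^{-\mu N}$, by \eqref{eq:tailinv}. With $b=\tau/32$ we conclude that
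\[
e_N\le C_2\big(e_{N/2}^2+e^{-2bN}\big).
\]
Here $C_2\ge1$ does not depend on the level at which the recursion starts.

\emph{Coarsest level.} Fix $N_0$ so large that Proposition~\ref{prop:high} applies for $N\ge N_0$, that $4C_2^2e^{-bN_0}\le1$, and that $\Pi_{3N_0/2}P_a^{-1}$ approximates $P_a^{-1}$ on $V_{N_0}$ with error at most $e^{-bN_0}/(4C_2)$. The last condition can be met by \eqref{eq:tailinv}, because $b<\mu$.

The matrix of $\Pi_{3N_0/2}P_a^{-1}$ on $V_{N_0}$ is a continuous function on the compact set $\cA(\rho,K)$. By the Stone--Weierstrass theorem, it is a uniform limit of polynomials in the real and imaginary parts of finitely many Fourier coefficients of $a$. Hence a fixed circuit $S_{N_0}$ achieves $e_{N_0}\le e^{-bN_0}/(2C_2)$. The error bound for all $N$ now follows from \eqref{eq:square}.

\emph{Depth and size bounds.} The function $\Pi_NPw$ depends only on $w$ and $\Pi_{2N}a$, and is computed exactly by Lemma~\ref{lem:fast}(i). The size $T$ and the depth $D$ therefore satisfy
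\[
T(N)\le2T(N/2)+CN^d\log^2N,\qquad D(N)\le2D(N/2)+CN\log^2N.
\]
Since $2^{1-d}<1$, we obtain $T(N)=\cO(N^d\log^2N)$ and $D(N)=\cO(N\log^3N)$.
\end{proof}

\subsection{Trunk network}
\begin{proposition}\label{prop:trunk}
A circuit of size $\cO(N^d)$ and depth $\cO(N)$ approximates all the functions $\cos(k\cdot x)$ and $\sin(k\cdot x)$, $|k|\le2N$, with error at most $CN^2e^{-N}$ in $C^1(Q)$.
\end{proposition}

\begin{proof}
A Taylor polynomial $p$ of degree $\cO(N)$ approximates $y\mapsto e^{iy}$ to accuracy $e^{-N}$ in $C^1([-2\pi,2\pi])$. Compute $p(\pm x_j)$ by Horner's rule, and approximate $e^{ik\cdot x}$ by $\prod_jp(\operatorname{sgn}(k_j)x_j)^{|k_j|}$. Each of these products is obtained from an earlier one by one multiplication. Each has $\cO(N)$ factors, so telescoping and the product rule give the error bound.
\end{proof}

\subsection{Operator network expression rates}
\begin{theorem}\label{th:main}
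Let $d\ge2$, let $\cD$ and $S$ be as in Section~\ref{sec:problem}, and let $\varphi$ be an admissible activation. There is $C>0$ such that, for every $\eps\in(0,e^{-2})$ and with $L=|\log\eps|$, there is an ONet with activation $\varphi$ for which
\begin{enumerate}
\item[(i)] the number of sampling points and the number $n_{\rm b}$ of trunk outputs are at most $CL^d$;
\item[(ii)] $\displaystyle\sup_{(a,f)\in\cD}\|S(a,f)-u_{\rm NN}\|_{C^1(Q)}\le\eps$;
\item[(iii)] the branch and trunk networks satisfy
\begin{align*}
\size(\Phi^{\rm br})&\le CL^d\log^2L,&\dep(\Phi^{\rm br})&\le CL\log^3L,\\
\size(\Phi^{\rm tr})&\le CL^d,&\dep(\Phi^{\rm tr})&\le CL.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Sample the data on $\cG_N$, and compute $\ta=I_Na$ and $\widetilde f=I_Nf$ by DFTs. By \eqref{eq:interp} and \eqref{eq:open}, $\ta\in\cA(\rho/2,2K)$ for large $N$. All Fourier coefficients of $\ta$ are known exactly. Apply Theorem~\ref{th:solver} for this class, and put $\widetilde u=\Re S_N\widetilde f$. With $u=P_a^{-1}f$,
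\[
u-P_{\ta}^{-1}\widetilde f=P_{\ta}^{-1}\big(f-\widetilde f+(P_{\ta}-P_a)u\big).
\]
By \eqref{eq:interp} and \eqref{eq:inv}, it follows that $\|u-\widetilde u\|_{0,2}\le Ce^{-cN}$ and $\|\widetilde u\|_0\le C$.

Let the branch circuit output the coefficients of $\widetilde u$ in the real Fourier basis. Take the trunk circuit from Proposition~\ref{prop:trunk}. The total error in $C^1(Q)$ is at most $C(e^{-cN}+N^2e^{-N})$. This is at most $\eps/2$ for some $N\le CL$.

The encoded data lie in a compact box. Replace both circuits by NNs using Lemma~\ref{lem:emul}, with $\delta$ so small that the output changes by at most $\eps/2$. The sizes and depths do not depend on $\delta$.
\end{proof}

In terms of the total size $T$, the error is $\cO(\exp(-c(T/\log^2T)^{1/d}))$.

\begin{remark}\label{rem:skip}
Skip connections let the network keep a value without spending weights on it. Residual networks have the same ability, and the size bounds hold for them as well: one assigns a coordinate of the state to each neuron. In the strictly layered format of \cite{MS}, stored values must be copied through every layer. This multiplies our size bound by the depth, and we do not claim the exponent $d$ in that format. The lower bounds below allow skip connections.
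\end{remark}

\subsection{Lower bounds}
Part (ii) of the next result uses the known method of counting the affine pieces needed to approximate a strongly convex function; see \cite{LiS,Ya}.

\begin{proposition}\label{prop:lower}
Consider \eqref{eq:diff} with a fixed real analytic $f\ne0$ of mean zero, and with all real $a$ such that $\|a-1\|_\rho\le1/2$. Suppose that an ONet, with any linear encoder and any trunk functions in $H^1(Q)$, approximates $a\mapsto u^a$ to accuracy $\eps$ in $H^1(Q)$. Then, for small $\eps$,
\begin{enumerate}
\item[(i)] $\size(\Phi^{\rm br})\ge cL^d$, whatever the activation;
\item[(ii)] $\Phi^{\rm br}$ has at least $cL^{d+1}$ nonconstant neurons if the activation is ReLU.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\|g\|_*^2=\sum_{k\ne0}|\hat g_k|^2/|k|^2$. Put $p=\lfloor L/(8\rho)\rfloor$ and $r=e^{-2\rho p}\ge\eps^{1/4}$. Let $u^1$ be the solution for $a=1$.

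The quadratic form $q(h)=\|\nabla\cdot(h\nabla u^1)\|_*^2$ satisfies $q(h)\le C\|h\|_{L^2}^2$. Fix $l\ne0$ such that the $l$th Fourier coefficient of $u^1$ is nonzero. For $k\ne-l$,
\[
q(e^{ik\cdot x})\ge c\,\frac{((k+l)\cdot l)^2}{|k+l|^2}.
\]
So the trace of $q$ on $V_p$, which equals its trace on the real functions in $V_p$, is at least $cp^d$. There are $\cO(p^d)$ eigenvalues, all bounded. Hence there is a space $Y\subset V_p$ of real functions with $\dim Y\ge cp^d$ on which $q(h)\ge c\|h\|_{L^2}^2$.

Let $\mathcal B=\{1+h:h\in Y,\ \|h\|_{L^2}\le r\}$. On $V_p$ we have $\|h\|_\sigma\le Cp^{d/2}e^{\sigma p}\|h\|_{L^2}$. Thus, for small $\eps$, every $a\in\mathcal B$ satisfies $\|a-1\|_\rho\le1/2$ and $\|\nabla(u^a-u^1)\|_{L^2}\le Cp^{d/2}r$. Since $p^dr\to0$,
\begin{equation}\label{eq:nondeg}
\|\nabla\cdot(h\nabla u^a)\|_*\ge c\|h\|_{L^2}\qquad(a\in\mathcal B,\ h\in Y).
\end{equation}

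(i) Suppose that the branch network uses fewer than $\dim Y$ of its inputs. Then it cannot distinguish $1$ from $1+h$ for some $h\in Y$ with $\|h\|_{L^2}=r$. Hence $\|u^{1+h}-u^1\|_{H^1}\le2\eps$. But
\[
-\nabla\cdot\big((1+h)\nabla(u^{1+h}-u^1)\big)=\nabla\cdot(h\nabla u^1),
\]
so \eqref{eq:nondeg} gives $\eps^{1/4}\le r\le C\eps$. This is false for small $\eps$.

(ii) Consider
\[
J(a)=\int fu^a=\max_{v\in H^1(\Omega)}\int\big(2fv-a|\nabla v|^2\big).
\]
Let $a\pm h\in\mathcal B$. Testing $J(a\pm h)$ with $v=u^a\pm w$ and using \eqref{eq:nondeg}, we get
\[
J(a+h)+J(a-h)-2J(a)\ge\sup_w\int\big(-4h\nabla u^a\cdot\nabla w-2a|\nabla w|^2\big)\ge c\|h\|_{L^2}^2.
\]
The activation patterns of $U$ nonconstant ReLU neurons divide $\mathcal B$ into at most $2^U$ convex sets. On each of them, $a\mapsto\int fu_{\rm NN}$ is affine and within $C\eps$ of $J$. Each set therefore has diameter at most $C\sqrt\eps$. Comparing volumes gives $2^U\ge(r/(C\sqrt\eps))^{\dim Y}$, that is, $U\ge cL^{d+1}$.
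\end{proof}

\section{Generalizations}\label{sec:gen}
Theorem~\ref{th:solver} treats the coefficients as inputs and needs no separate setup for each operator. It can therefore be used inside Newton's method at no loss in the order of complexity.

\subsection{Nonlinear elliptic systems}
Let $F$ be a fixed real polynomial map with values in $\R^m$. For a vector $a$ of real data functions, consider
\begin{equation}\label{eq:nonlin}
\cN(a,u):=F(a,Da,u,Du,D^2u,\hat u_0)=0\quad\text{in }\Omega.
\end{equation}
The linearization $D_u\cN(a,u)$ has the form \eqref{eq:P}. Let $\cD^{\rm nl}$ be a set of data that is compact in $L^\infty$. Let $S^{\rm nl}:\cD^{\rm nl}\to C(\Omega;\R^m)$ be a continuous branch of solutions. We assume that, for all $a\in\cD^{\rm nl}$,
\begin{enumerate}
\item[(N1)] $\|a\|_\rho\le K$ and $\|S^{\rm nl}(a)\|_{\rho,2}\le K$;
\item[(N2)] the coefficients of $D_u\cN(a,S^{\rm nl}(a))$ lie in $\cA(\rho,K)$.
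\end{enumerate}

\begin{remark}
Suppose that the data are uniformly analytic, that the branch is continuous into $C^{2,\gamma}$ for some $\gamma\in(0,1)$, and that all linearizations are elliptic and invertible. Then (N1) and (N2) hold for suitable $\rho,K$. Indeed, by Schauder theory and compactness, the solutions are smooth and the inverse linearizations are uniformly bounded from $C^\gamma$ to $C^{2,\gamma}$. The implicit function theorem gives a bounded holomorphic family $w^z$ of solutions of $\cN(a(\cdot+z),w^z)=0$, for $z$ in a complex ball of uniform radius. For small real $z$, $w^z=S^{\rm nl}(a)(\cdot+z)$. Exponential decay of the Fourier coefficients follows as in Lemma~\ref{lem:decay}.

This covers, for example, $-\nabla\cdot(a\nabla u)+u+u^3=f$ with uniformly positive $a$. It also covers the Monge--Amp\`ere equation $\det(I+D^2u)=(1+\hat u_0)a$ with $I+D^2u>0$ and uniformly positive $a$; see \cite{CL} for its solvability.
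\end{remark}

\subsection{Operator network approximation}
\begin{theorem}\label{th:nonlinear}
Under {\rm(N1)} and {\rm(N2)}, the conclusions of Theorem~\ref{th:main} hold for $S^{\rm nl}$ on $\cD^{\rm nl}$.
\end{theorem}

\begin{proof}
Let $u=S^{\rm nl}(a)$, and let $\mu$ be given by Lemma~\ref{lem:decay}. The map $\cN$ is a continuous polynomial map when its arguments carry the norm $\|\cdot\|_{\mu,2}$ and its values the norm $\|\cdot\|_\mu$. By \eqref{eq:open}, \eqref{eq:inv} and a Neumann series, there is $\delta>0$ with the following property. If real $\ta,v$ are within $\delta$ of $a,u$ in $\|\cdot\|_{\mu,2}$, then $P=D_u\cN(\ta,v)$ has coefficients in $\cA(\mu,2K)$, and $\|P^{-1}g\|_{\mu,2}\le C\|g\|_\mu$. Taylor's formula then gives
\begin{equation}\label{eq:newton}
\|v-P^{-1}\cN(\ta,v)-u\|_{\mu,2}\le C\big(\|v-u\|_{\mu,2}^2+\|\ta-a\|_{\mu,2}\big).
\end{equation}

Let $S_N$ and $b'$ be the solver and the exponent from Theorem~\ref{th:solver} for the class $\cA(\mu,2K)$. Fix a power of two $\nu\ge\max\{\deg F,2\mu/b'\}$. Suppose that a real $u_{N/2}\in V_{N/2}$ within $\delta$ of $u$ has been computed. Take $v=u_{N/2}$ and $\ta=I_Na$. By \eqref{eq:interp},
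\[
\|\ta-a\|_{\mu,2}\le C\|\ta-a\|_{2\mu}\le Ce^{-\mu N}.
\]
The residual $g=\cN(\ta,v)$ and the coefficients of $P$ lie in $V_{\nu N}$. They are computed exactly with $\cO(N^d\log N)$ gates, and $\|g\|_0\le C$. Set
\[
u_N=\Pi_N\big(u_{N/2}-\Re S_{\nu N}g\big).
\]
After the projection, the error of the linear solver in $\|\cdot\|_{\mu,2}$ is at most $Ce^{\mu N}e^{-b'\nu N}\le Ce^{-\mu N}$. By (N1), $\|u-\Pi_Nu\|_{\mu,2}\le Ke^{-\mu N}$. Hence, by \eqref{eq:newton}, $e_N=\sup_a\|u_N-u\|_{\mu,2}$ satisfies, for large $N$,
\[
e_N\le C_2\big(e_{N/2}^2+e^{-\mu N}\big).
\]

We apply \eqref{eq:square} with $b=\mu/2$. Fix $N_0$ so large that the preceding estimates apply, that $e^{-bN_0}\le\min\{\delta,1/(4C_2^2)\}$, and that $Ke^{-\mu N_0}\le e^{-bN_0}/(4C_2)$. The map $a\mapsto\Pi_{N_0}S^{\rm nl}(a)$ is continuous on $\cD^{\rm nl}$. The point values on the grids $\cG_N$ separate the elements of this compact set. By the Stone--Weierstrass theorem, a fixed circuit in finitely many such values provides a real $u_{N_0}\in V_{N_0}$ with $e_{N_0}\le e^{-bN_0}/(2C_2)$. By induction, $e_N\le e^{-bN}\le\delta$ for all $N\ge N_0$.

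The grids are nested, so only the finest one is sampled. Summing over the dyadic levels gives size $\cO(N^d\log^2N)$ and depth $\cO(N\log^3N)$. We conclude as in the proof of Theorem~\ref{th:main}.
\end{proof}

\section{Conclusions}\label{sec:conc}
For periodic elliptic problems with analytic data, solving the equation to spectral accuracy takes, up to one logarithmic factor, as many arithmetic operations as one fast Fourier transform of the data. For ONets with skip connections and an admissible activation, the optimal exponent of $|\log\eps|$ is therefore $d$. The upper bound extends to indefinite systems and to nonlinear equations, and ReLU networks cannot attain it.

The bound also applies to the upscaling map of periodic homogenization discussed in \cite[Section 7]{MS}. The cell problems have the form \eqref{eq:P}, and Parseval's identity gives the effective coefficients with $\cO(|\log\eps|^d)$ further gates.

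Three questions remain open. The first is whether the factor $(\log|\log\eps|)^2$ can be reduced. The second is whether nearly linear size is compatible with depth $|\log\eps|^{o(1)}$, which would make skip connections unnecessary. The third concerns domains with boundary, where boundary layers require a substitute for Proposition~\ref{prop:ivp}.

\end{document}
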